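# Interpolating noiseless data costs every algorithm either robustness or memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min-norm and max-margin interpolators can be less robust than regularized estimators on noiseless data. We show that no change of algorithm or architecture removes this effect, unless the model is large enough to store compressed training inputs. For Gaussian inputs and consistent $\ell_2$-perturbations of growing radius $\epsilon$, we determine the exact asymptotic trade-off between training loss, model size and robust risk over all learning algorithms. In classification, the trade-off holds for every sample size $n=o(\epsilon d)$, far beyond the point where the standard risk vanishes. This range is optimal up to a factor $\log\epsilon$.

## 1 Introduction

When labels are noiseless, learning theory recommends fitting them. The ground truth has zero training loss, and any sufficiently simple hypothesis with zero training loss generalizes [2].

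For the robust risk, fitting the training set often does harm [20]. General explanations of this *robust overfitting* rely on noise. Interpolating wrong labels creates adversarial examples [17], and fitting below the noise level with a smooth function takes about $nd$ parameters [4]. Such theorems apply to every function that fits the data. They have no direct noiseless counterpart, because the ground truth is itself a small and perfectly robust interpolator.

Donhauser, Țifrea, Aerni, Heckel and Yang [8] discovered that robust overfitting nevertheless occurs without noise, even if the attack must be orthogonal to the ground truth. They analyze linear estimators with an $\ell_2$ bias, and name non-linear models, whose attacks have no closed form, as an open problem. Their work raises a basic question: does the fault lie with these estimators, or with interpolation itself?

We answer this question for all algorithms and all predictors when the radius $\epsilon$ grows. The answer is expressed through
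$$\kappa:=-d\log\Big(1-\frac{\epsilon^2}{2d}\Big),\tag{1}$$
which turns out to be the number of nats needed to fit one exceptional sample harmlessly.

As an example, let $y=\operatorname{sgn}(\mu z+\langle\theta^\star,x\rangle)$, where $x$ is Gaussian and $z=\pm1$ is a feature that the attacker cannot change. Choose $\mu$ so that $y\ne z$ with probability $\eta=1\%$. For $d\ll n\ll\epsilon d$ and $\epsilon^2\gg\log d$, our results give the following limits.

- Ridge-regularized adversarial logistic regression has training error and robust risk $1\%$. No algorithm has a lower robust risk.
- Interpolating halfspaces have standard risk $0$. Yet *every* interpolating algorithm whose model takes at most $(1-c)\eta n\kappa/2$ nats, for a fixed $c>0$, has robust risk $100\%$.
- Interpolation becomes compatible with robust risk $1\%$ exactly at a model size of $\eta n\kappa$ nats.

The main new ingredient is that a learned predictor cannot confine an output to the region where that output is correct. To exponential order, it emits each output equally often on almost all level sets of the ground truth.

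Section 2 defines the setting. Section 3 treats regression and explains the mechanism, and Section 4 treats classification. All proofs are in the appendix.

## 2 Risk minimization framework

### 2.1 Problem setting

An input consists of $x\sim\mathcal N(0,I_d)$ and an independent feature $z$ with a fixed law of full support on a finite set $\mathcal Z$. Its label is
$$y=g(z,U^\top x),$$
where $U\in\mathbb R^{d\times k}$ has orthonormal columns, and $k$ and $g$ are fixed. The training set $\mathcal D$ contains $n$ independent samples. We consider two tasks.

- **Regression.** There is no feature $z$, and $y=\langle\theta^\star,x\rangle$. Thus $k=1$ and $U=\theta^\star$.
- **Classification.** The label set $\mathcal Y$ is finite, and $g(z,s)$ depends on $s$ only through the signs of $J$ fixed non-constant affine functions. This covers halfspaces, their intersections, and the label predicted by any fixed ReLU network with input $(z,U^\top x)$.

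Both noiseless data models of [8] are special cases. Throughout,
$$n,d,\epsilon\to\infty,\qquad \limsup \epsilon^2/d<2 .$$
The radius may grow arbitrarily slowly, and $\sqrt{2d}$ is the typical distance between two inputs. In this regime $\kappa\asymp\epsilon^2$ and $\kappa=O(d)$.

### 2.2 Standard and robust risk

Let $\ell$ be the square loss for regression and the 0-1 loss for classification. We use the *consistent* perturbations of [8, 18],
$$\mathcal U(\epsilon)=\{\delta:\|\delta\|_2\le\epsilon,\ U^\top\delta=0\}.$$
The robust risk and the training loss of a Borel predictor $f$ are
$$\mathbf R_\epsilon(f)=\mathbb E\sup_{\delta\in\mathcal U(\epsilon)}\ell\big(f(Z,X+\delta),Y\big),\qquad \hat{\mathcal L}(f)=\frac1n\sum_{i=1}^n\ell\big(f(z_i,x_i),y_i\big).$$
The standard risk is $\mathbf R_0$. All three quantities vanish for the ground truth.

### 2.3 Algorithms and their size

An *algorithm* is any measurable map from $\mathcal D$ and an independent random seed to a predictor $\hat f$. It may know everything except $U$, and its running time is unrestricted. Training on consistent perturbations uses $U$, so it does not qualify.

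An algorithm has **budget** $\beta\in[0,1)$ if, for each seed, its possible outputs form a set $\mathcal F$ with
$$\log|\mathcal F|\le(\beta+o(1))\,n\kappa .$$
By convention, every algorithm has budget $1$, even if it has infinitely many possible outputs. Section 4.4 treats real-valued weights.

We draw $U$ uniformly at random, so our lower bounds also hold for the worst $U$. Our constructions work for every $U$. "With high probability" (w.h.p.) means with probability tending to one over $U$, $\mathcal D$ and the seed.

## 3 Interpolation by arbitrary algorithms in robust regression

### 3.1 Interpolating and regularized estimator

Let $G\sim\mathcal N(0,1)$, and define $t_\beta\in[0,\infty]$ by $\mathbb P(|G|>t_\beta)=\beta$. Consider an estimator that stores the samples with $|y_i|>t_\beta$ and fits the remaining labels after clipping them to $[-a,a]$. Its training loss tends to
$$T_\beta(a)=\mathbb E\big[(|G|-a)_+^2\,\mathbb 1\{|G|\le t_\beta\}\big].$$
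A smaller $a$ means stronger regularization. The strongest regularization compatible with training loss $\tau$ is
$$a^\star=\inf\{a\ge0:T_\beta(a)\le\tau\}.$$
This is infinite only when $\tau=\beta=0$.

### 3.2 Robust overfitting in noiseless regression

No algorithm improves on this estimator in the overparameterized regime.

**Theorem 1.** *Consider regression with $\limsup n/d<1$. Fix $\tau\ge0$ and $\beta\in[0,1]$, and put*
$$\mathcal R(\tau,\beta)=1+\sqrt{8/\pi}\;a^\star+(a^\star)^2 .$$

*(a) Every algorithm with budget $\beta$ and $\hat{\mathcal L}(\hat f)\le\tau+o_P(1)$ satisfies $\mathbf R_\epsilon(\hat f)\ge\mathcal R(\tau,\beta)-o_P(1)$. For $\tau=\beta=0$, this means that $\mathbf R_\epsilon(\hat f)\to\infty$ in probability.*

*(b) If $\epsilon^2/\log d\to\infty$ and $(\tau,\beta)\ne(0,0)$, some such algorithm satisfies $\mathbf R_\epsilon(\hat f)\to\mathcal R(\tau,\beta)$ in probability.*

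At budget $0$, every reduction of the training loss below $1$ strictly increases the best possible robust risk, which grows like $2\log(1/\tau)$ as $\tau\to0$. At vanishing training loss we have $a^\star=t_\beta$, so the damage disappears only once the model can store essentially all samples.

### 3.3 Intuitive explanation and discussion

Our lower bounds rest on the following result, which takes the place of a closed-form attack.

**Proposition 2.** *Consider regression with $\limsup n/d<1$, or classification with $n=o(\epsilon d)$. Suppose an algorithm has budget $\beta$ and outputs predictors with values in a fixed finite set $\mathcal C$. For every $\xi>0$, w.h.p. there are non-empty sets $M(z)\subseteq\mathcal C$ with the following properties.*

*(i) For each $z$, with probability at least $1-\xi$ over a test input $X$, every $c\in M(z)$ equals $\hat f(z,X+\delta)$ for some $\delta\in\mathcal U(\epsilon)$.*

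*(ii) $\hat f(z_i,x_i)\in M(z_i)$ for all but at most $(\beta+\xi)n$ indices $i$.*

We call $M(z)$ a *menu*. On training inputs the learner may pick the best entry of the menu, and on test inputs the attacker picks the worst. Fitting the data requires a long menu, while robustness requires a short one.

The menu consists of the outputs whose probability exceeds roughly $e^{-\kappa}$. Hitting a training input with a rarer output costs $\kappa$ nats, which gives (ii). By isoperimetry, a set of larger measure lies within distance $\epsilon$ of most points.

This does not yet give (i), because the attacker must stay in a slice $\{x:U^\top x=s\}$. The ground truth uses only one output on each slice and cannot be attacked at all. We must therefore show that a *learned* predictor spreads each output over almost all slices. This is the content of Lemma B.3.

## 4 Interpolation by arbitrary algorithms in robust classification

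### 4.1 Interpolating and regularized estimator

A *rule* is a map $h:\mathcal Z\to\mathcal Y\cup\{\bot\}$, where $\bot$ denotes abstention. Define
$$\operatorname{acc}(h)=\mathbb P(h(Z)=Y),\qquad \operatorname{err}(h)=\mathbb P\big(h(Z)\notin\{Y,\bot\}\big),$$
$$A(s)=\max\{\operatorname{acc}(h):\operatorname{err}(h)\le s\}.$$
Each rule suggests an estimator. Where $h$ abstains, the estimator fits all labels cheaply and gives up robustness. Elsewhere it predicts $h(z)$, and each sample that contradicts $h$ is either stored or misclassified.

### 4.2 Robust overfitting in noiseless classification

**Theorem 3.** *Consider classification with $n=o(\epsilon d)$. Fix $\tau\ge0$ and $\beta\in[0,1]$.*

*(a) Every algorithm with budget $\beta$ and $\hat{\mathcal L}(\hat f)\le\tau+o_P(1)$ satisfies*
$$\mathbf R_\epsilon(\hat f)\ge1-A(\tau+\beta)-o_P(1).$$

*(b) If $\epsilon^2/\log d\to\infty$, some algorithm with budget $\beta$ satisfies $\hat{\mathcal L}(\hat f)\le\tau$ w.h.p. and $\mathbf R_\epsilon(\hat f)\to1-A(\tau+\beta)$ in probability.*

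Only the sum $\tau+\beta$ matters, so one training error is worth exactly $\kappa$ nats of model size.

**A linear ground truth.** In the spirit of [23], let $z$ be uniform on $\{\pm1\}$, fix $\mu>0$, and set
$$y=\operatorname{sgn}(\mu z+\langle\theta^\star,x\rangle),\qquad \eta=\mathbb P(G>\mu).\tag{2}$$
Predicting $z$ on one of the two groups contributes $(1-\eta)/2$ to $\operatorname{acc}$ and $\eta/2$ to $\operatorname{err}$. Predicting $-z$ is worse on both counts. The optimal robust risk is therefore
$$1-A(\tau+\beta)=\begin{cases}1,&\tau+\beta<\eta/2,\\ (1+\eta)/2,&\eta/2\le\tau+\beta<\eta,\\ \eta,&\tau+\beta\ge\eta.\end{cases}$$
If $n\epsilon^2/d\to\infty$, ridge-regularized logistic regression with ordinary adversarial training attains the value $\eta$ by ignoring $x$ (Appendix F).

For the model $y=\operatorname{sgn}\langle\theta^\star,x\rangle$ of [8], the optimal robust risk is $1$ if $\tau+\beta<1/2$, and $1/2$ otherwise.

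### 4.3 Intuitive explanation and discussion

For $n\lesssim d$, one might regard the unlearned part of the signal as noise in disguise. This cannot explain Theorem 3 for $d\ll n\ll\epsilon d$, where the labels are almost perfectly predictable. The next theorem confirms this and shows that our range of sample sizes is nearly optimal.

Call $g$ *non-degenerate* if, for each unit vector $v\in\mathbb R^k$, resampling the component of $S\sim\mathcal N(0,I_k)$ along $v$ changes $g(Z,S)$ with positive probability.

**Theorem 4.** *Consider classification with a non-degenerate $g$ and $n\ge d$. There is a constant $C$ such that, w.h.p., every interpolator $f_V(z,x)=g(z,V^\top x)$ with $V^\top V=I_k$ satisfies*
$$\mathbf R_0(f_V)\le C\,\frac dn\log\frac{en}d,\qquad \mathbf R_\epsilon(f_V)\le C\,\frac{\epsilon d}n\log\frac{en}d .$$
*If $\epsilon^2/\log d\to\infty$, an algorithm with budget $0$ finds such an interpolator w.h.p.*

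Interpolation is thus harmless once $n\gg\epsilon d\log\epsilon$. For $y=\operatorname{sgn}\langle\theta^\star,x\rangle$, interpolating halfspaces have standard risk $O(d/n)$ [1], and the same proof places the threshold at order exactly $\epsilon d$. For $\epsilon\asymp\sqrt d$, this is $d^{3/2}$.

The scale $\epsilon d$ arises as follows. The data determine $U$ only up to an angle of about $d/n$. As a result, the probability of an output on the slice $U^\top x=s$ is close to a polynomial in $s$ of degree about $\kappa(n/d)^2$. On a bounded window, it behaves like a polynomial of degree only $\sqrt\kappa\,n/d$. Such a polynomial varies by a factor $\exp(O(\sqrt\kappa\,n/d))$ over most of the window. This factor is $e^{o(\kappa)}$ precisely when $n=o(\epsilon d)$.

### 4.4 Consequences for networks with real weights

Let $\{f_w:w\in[-W,W]^p\}$, with $W\ge1$, be real-valued predictors such that
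$$|f_w(z,x)-f_{w'}(z,x)|\le W\|w-w'\|_\infty\quad\text{whenever }\|x\|_2\le4\sqrt d .$$
For ReLU networks of fixed depth, polynomial size and polynomially bounded weights, $W$ is polynomial in $d$.

**Corollary 5.** *Suppose that $p\log(nW)=o(n\epsilon^2)$, and let any algorithm choose $w$.*

*(a) In regression with $\limsup n/d<1$, if $\hat{\mathcal L}(f_w)\to0$ in probability, then $\mathbf R_\epsilon(f_w)\to\infty$ in probability.*

*(b) In model (2) with $n=o(\epsilon d)$, if $\min_i y_if_w(z_i,x_i)\ge1/W$ w.h.p., then $\mathbf R_\epsilon(\operatorname{sgn}f_w)\to1$ in probability.*

Part (b) is tight up to the logarithm. For $\log d\ll\epsilon^2\le d/9$, a two-layer ReLU network with $O(n\epsilon^2)$ weights interpolates with margin $1$ and has robust risk at most $\eta+o(1)$ (Appendix F).

## 5 Related work

**Understanding robust overfitting.** The closest work is [8]. Exact robust risks are also known for linear classifiers under consistent attacks [24], and for random features at radii where the attack linearizes [11]. These results concern particular estimators. For linear rules, Wald et al. [26] show that interpolation can preclude invariance, and Cheng et al. [6] quantify the opposite cost of not fitting noisy data. Ranade and Sahai [19] study the benefits of misfitting in a stylized model.

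**Laws of robustness.** Bubeck and Sellke [4] combine counting with isoperimetry to bound the Lipschitz constant of models that fit below the noise level. They ask how their law relates to robust generalization. Later work treats discontinuous classifiers [25], unbounded weights [22] and robust generalization gaps [16]. These laws concern models whose training loss lies well below the optimal population risk, which is zero in our setting.

**Limits for all learners.** Isoperimetry is known to turn small error sets into adversarial examples [10, 15], but those attacks need not preserve the features of the ground truth. Schmidt et al. [21] prove that robust learning of a Gaussian mixture can require polynomially more samples than standard learning. Their bound involves neither training loss nor model size.

**Techniques.** Our counting step follows the space lower bound for approximate membership [5], and our storage scheme uses random spherical coverings [27]. The Hermite correlation identity in Lemma B.2 is familiar from statistical query lower bounds [7]. Lemma B.3 follows Kovrijkine [14] in combining derivative bounds with a Remez inequality. Klartag and Regev [13] compare the measure of a set with that of a random section. Here the set is strongly correlated with the direction of the section, and its measure can be $e^{-\Theta(d)}$.

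## 6 Conclusion and future work

Robust overfitting on noiseless data is not an artifact of the $\ell_2$ bias or of linear models. Until the ground truth can be located to an angle of about $1/\epsilon$, every algorithm pays for fitting the data with robustness or with memory, at the rates given by Theorems 1 and 3.

**Future work.** Our analysis is specific to Gaussian inputs and to $\ell_2$-perturbations of growing radius. The exact trade-off remains open for a fixed radius, and in the window $n\asymp\epsilon d$. We also do not know whether gradient methods can use a large budget as efficiently as our construction.

## A Notation and standard tools

We write $\gamma_m$ for the standard Gaussian measure on $\mathbb R^m$, and $\|\cdot\|$ for Euclidean, operator and $L^2$ norms. The symbol $e^{-\omega(\kappa)}$ denotes a deterministic sequence that is eventually below $e^{-C\kappa}$ for every constant $C$.

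Define $\alpha$ by $\cos\alpha=1-\epsilon^2/(2d)$. Then
$$\epsilon=2\sqrt d\sin(\alpha/2)\le\alpha\sqrt d,\qquad \kappa=-d\log\cos\alpha,$$
and $\alpha$ stays bounded away from $\pi/2$. The function $-t^{-2}\log\cos t$ extends to a continuous positive function on $[0,\pi/2)$. Hence
$$\frac{\log\cos(t\alpha)}{\log\cos\alpha}\to1\quad\text{as }t\to1,\text{ uniformly in }d.\tag{3}$$

We use five standard facts.

**(F1) Caps.** Let $v$ be uniform on $S^{m-1}$, with $m\ge3$, and let $t\in[0,\pi/2]$. The Beta law of $1-v_1^2$ gives
$$\frac{\cos^{m-1}t}{2m}\le\mathbb P(v_1\ge\sin t)\le\frac{\cos^{m-1}t}2 .$$
In particular, $\mathbb P(|v_1|\ge1-\nu)\le(2\nu)^{(m-1)/2}$ for $\nu\in[0,1]$.

**(F2) Isoperimetry [9].** Among closed subsets of the sphere with a given measure, caps minimize the measure of every geodesic neighborhood.

**(F3) Sign patterns.** Any $m$ affine functions on $\mathbb R^D$ realize at most $\sum_{i\le D}2^i\binom mi\le(2e(1+m/D))^D$ patterns in $\{-,0,+\}^m$.

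**(F4) Hermite polynomials.** The orthonormal Hermite polynomials $H_l$ for $\gamma_1$ satisfy $H_l'=\sqrt l\,H_{l-1}$ and $|H_l(t)|\le e^{t^2/4}$ [12]. For jointly Gaussian standard variables $G,G'$ with correlation $\rho$, we have $\mathbb E H_l(G)H_{l'}(G')=\rho^l\,\mathbb 1\{l=l'\}$.

**(F5) Remez inequality [3].** Let $Q\subset\mathbb R^k$ be a convex body and let $E\subseteq Q$ have positive Lebesgue measure. Every real polynomial $P$ of degree at most $N$ satisfies
$$\sup_Q|P|\le(4k|Q|/|E|)^N\sup_E|P|.$$

## B Proof of Proposition 2

We work under the hypotheses of the proposition. Let $u_1,\dots,u_k$ be the columns of $U$, and let $U_{-j}$ denote all columns other than $u_j$.

### B.1 The data leave the ground truth uncertain

**Lemma B.1.** *There are integers $1\le L=o(\kappa^2)$ with the following property. For each $j$, let $u,u'$ be independent draws from the law of $u_j$ given $(\mathcal D,U_{-j})$. Then, w.h.p.,*
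$$\mathbb E\big[|\langle u,u'\rangle|^L\bigm|\mathcal D,U_{-j}\big]\le e^{-\omega(\kappa)} .$$

*Proof.* In both tasks, $\rho:=(1+n/d)^2/\kappa\to0$. Put
$$\nu=\rho^{-1/2}/\kappa,\qquad L=\lceil\rho^{1/4}\kappa^2\rceil .$$
Then $\nu(1+n/d)^2=\sqrt\rho\to0$ and $(1-\nu)^L\le\exp(-\rho^{-1/4}\kappa)$. Since $\kappa=O(d)$, it suffices to show that, w.h.p.,
$$\mathbb P\big(|\langle u,u'\rangle|\ge1-\nu\bigm|\mathcal D,U_{-j}\big)\le e^{-\omega(d)}.\tag{4}$$

*Classification.* Given the inputs and $U_{-j}$, the vector $u_j$ is uniform on the unit sphere of a space of dimension $d-k+1$. By (F3), the possible label vectors partition this sphere into at most $N_0=(C(1+n/d))^d$ cells.

Cells of measure below $e^{-d}/N_0$ have total measure at most $e^{-d}$. The conditional law of $u_j$ is uniform on the observed cell, so w.h.p. its density is at most $e^dN_0$. By (F1), the probability in (4) is then at most
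$$e^dN_0(2\nu)^{(d-k)/2}=(eC)^d(1+n/d)^k(2\sqrt\rho)^{(d-k)/2}=e^{-\omega(d)}.$$

*Regression.* The data determine the projection $\theta_0$ of $\theta^\star$ onto the span of the inputs. Conditionally, $\theta^\star=\theta_0+rv$, where $r^2=1-\|\theta_0\|^2$ and $v$ is a uniform unit vector in the orthogonal complement. Moreover, $r^2=1-n/d+o_P(1)$ is w.h.p. bounded below by a positive constant.

Two conditional draws satisfy $|\langle u,u'\rangle|\le1-r^2(1-|\langle v,v'\rangle|)$. By (F1), the probability in (4) is at most $(2\nu/r^2)^{(d-n-1)/2}=e^{-\omega(d)}$. ∎

### B.2 Learned sets spread over almost all slices

Let $F:\mathbb R^d\to[0,1]$ be any function computed from $\mathcal D$ and the seed. Define its slice averages by
$$q(s)=\mathbb E_X F\big(Us+(I-UU^\top)X\big),\qquad s\in\mathbb R^k .$$
Let $P$ be the orthogonal projection of $q$, in $L^2(\gamma_k)$, onto the polynomials of degree at most $L$ in each variable.

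**Lemma B.2.** *W.h.p., $\|q-P\|_{L^2(\gamma_k)}\le e^{-\omega(\kappa)}$.*

*Proof.* Fix $j$ and condition on $\mathcal D$, the seed and $U_{-j}$. This fixes $F$. For a unit vector $u\perp U_{-j}$ and a multi-index $l$, set
$$H^u_l(x)=H_{l_j}(\langle u,x\rangle)\prod_{i\ne j}H_{l_i}(\langle u_i,x\rangle).$$
Let $\Pi_u$ be the orthogonal projection in $L^2(\gamma_d)$ onto the closed span of those $H_l^u$ with $l_j>L$.

By (F4), $\langle H^u_l,H^{u'}_{l'}\rangle=\langle u,u'\rangle^{l_j}\mathbb 1\{l=l'\}$. Since $\|F\|\le1$, Cauchy–Schwarz gives
$$|\langle\Pi_uF,\Pi_{u'}F\rangle|\le|\langle u,u'\rangle|^L .$$
With $u,u'$ as in Lemma B.1, it follows that
$$\mathbb E_u\|\Pi_uF\|^2=\langle F,\mathbb E_u\Pi_uF\rangle\le\|\mathbb E_u\Pi_uF\|\le\big(\mathbb E_{u,u'}|\langle u,u'\rangle|^L\big)^{1/2}.$$
The true column $u_j$ has the same conditional law as $u$. Lemma B.1 and Markov's inequality therefore give $\|\Pi_{u_j}F\|^2\le e^{-\omega(\kappa)}$ w.h.p.

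This quantity is the sum of the squared Hermite coefficients of $q$ with $l_j>L$. Summing over $j$ proves the lemma. ∎

**Lemma B.3.** *Fix $K\ge1$, $\xi\in(0,1)$ and $0<b'<b$, and let $Q=[-K,K]^k$. W.h.p., the following implication holds:*
$$\gamma_k\{s\in Q:q(s)\le e^{-b\kappa}\}\ge\xi\quad\Longrightarrow\quad\int_Qq\,d\gamma_k\le e^{-b'\kappa}.$$

*Proof.* The Hermite expansion of $P$ has $(L+1)^k$ terms, and its squared coefficients sum to at most one. By (F4) and Cauchy–Schwarz, each partial derivative of $P$ of order $N$ is bounded on $Q$ by
$$L^{N/2}(L+1)^{k/2}e^{kK^2/4}.$$
Put $\Lambda=8k(2K)^k/\xi$. Choose a constant $c>0$ with $c\log\Lambda<b-b'$, and let $N=\lceil c\kappa\rceil$. The Taylor polynomial $P_N$ of $P$ at zero, of degree $N-1$, satisfies
$$\sup_Q|P-P_N|\le(L+1)^{k/2}e^{kK^2/4}\Big(\frac{ekK\sqrt L}{N}\Big)^N=e^{-\omega(\kappa)},$$
because $\sqrt L=o(\kappa)$. Together with Lemma B.2, this gives w.h.p.
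$$\int_Q|q-P_N|\,d\gamma_k\le\Delta\quad\text{for some }\Delta=e^{-\omega(\kappa)}.$$

Now assume the premise of the implication. By Markov's inequality, $|P_N|\le e^{-b\kappa}+2\Delta/\xi$ on a subset of $Q$ of Gaussian measure at least $\xi/2$. The Lebesgue measure of this subset is at least as large. By (F5),
$$\int_Qq\,d\gamma_k\le\Delta+\sup_Q|P_N|\le\Delta+\Lambda^N\big(e^{-b\kappa}+2\Delta/\xi\big).$$
For large $d$, the right-hand side is at most $e^{-b'\kappa}$. ∎

### B.3 The attack within a slice

**Lemma B.4.** *Fix $b\in(0,1)$ and let $m=d-k$. Let $B\subset\mathbb R^m$ be a Borel set with $\gamma_m(B)\ge e^{-b\kappa}$, all of whose points have norm within $2\sqrt\epsilon$ of $\sqrt d$. Then, uniformly in $B$,*
$$\gamma_m\{v:\operatorname{dist}(v,B)<\epsilon\}\to1 .$$

*Proof.* By (3), there is a constant $t\in(0,1)$ such that $\cos^{m-1}(t\alpha)\le e^{-b\kappa}$ for large $d$. Take a compact subset of $B$ with at least half of its measure. By (F1), its radial projection onto the unit sphere has at least the measure of the cap $\{v_1\ge\sin(t\alpha)\}$.

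Put $t'=(1+t)/2$. By (F2) and (F1), the $t'\alpha$-neighborhood of this projection has measure at least $1-\cos^{m-1}((t'-t)\alpha)$. This tends to one because $d\alpha^2\ge\epsilon^2\to\infty$.

A Gaussian vector has a uniform direction, and its norm is within $\sqrt\epsilon$ of $\sqrt d$ with probability tending to one. With probability tending to one, its distance to $B$ is therefore at most
$$2\sqrt d\sin(t'\alpha/2)+3\sqrt\epsilon\le\epsilon-(1-t')\epsilon/\sqrt2+3\sqrt\epsilon<\epsilon .\qquad∎$$

### B.4 Construction of the menus

We may assume $\xi<1$. Choose $0<b'<b<1$ with $b'(\beta+\xi/2)>\beta$. Put $\xi'=\xi/(4|\mathcal C|)$, and choose $K\geq1$ such that $\gamma_k(Q)\ge1-\xi'$. Define
$$\Sigma=\{x:|\|x\|-\sqrt d|\le\sqrt\epsilon\},\qquad\Omega=\{x\in\Sigma:U^\top x\in Q\}.$$
For any predictor $f$, let
$$M_f(z)=\big\{c\in\mathcal C:\gamma_d\{x\in\Omega:f(z,x)=c\}>e^{-b'\kappa}\big\}.$$
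These sets are non-empty for large $d$, since $\gamma_d(\Omega)\ge1-\xi'-o(1)$. We take $M=M_{\hat f}$.

**Proof of (i).** For each of the finitely many pairs $(z,c)$, apply Lemma B.3, with $\xi'$ in place of $\xi$, to
$$F(x)=\mathbb 1\{x\in\Sigma,\ \hat f(z,x)=c\}.$$
This function is computed without access to $U$. If $c\in M(z)$, then $\int_Qq\,d\gamma_k>e^{-b'\kappa}$. Hence $q(s)>e^{-b\kappa}$ for all $s\in Q$ outside a set of Gaussian measure at most $\xi'$.

For such $s$, the set $\{v\perp U:F(Us+v)=1\}$ satisfies the hypotheses of Lemma B.4, since $\|s\|\le\sqrt\epsilon$ for large $d$. A consistent perturbation thus produces the output $c$ with probability at least $1-2\xi'-o(1)$. A union bound over $c$ proves (i).

**Proof of (ii).** The claim is trivial for $\beta=1$. Otherwise, condition on $U$ and the seed, which are independent of the training inputs. For each $f\in\mathcal F$, the set
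$$E_f=\{(z,x):x\in\Omega,\ f(z,x)\notin M_f(z)\}$$
is now fixed and has probability at most $|\mathcal C|e^{-b'\kappa}$. The probability that some $E_f$ contains at least $(\beta+\xi/2)n$ training inputs is at most
$$|\mathcal F|\,2^n\big(|\mathcal C|e^{-b'\kappa}\big)^{(\beta+\xi/2)n}\le\exp\Big(n\kappa\big[\beta-b'(\beta+\xi/2)+o(1)\big]\Big)\to0 .$$
W.h.p., at most $\xi n/2$ training inputs lie outside $\Omega$. This proves (ii). ∎

## C Storing training samples

**Lemma C.1.** *Assume $\epsilon^2/\log d\to\infty$ and $n\le d^{O(1)}$, and fix a default prediction $f_0(z)$. Suppose we select from the data a set $I$ of at most $(\beta+o(1))n$ indices, and targets $v_1,\dots,v_n$ from a fixed set of size $d^{O(1)}$. Then there is an algorithm with budget $\beta$ such that, w.h.p.:*

*(i) $\hat f(z_i,x_i)=v_i$ for all $i$, and $\hat f$ takes only default or target values.*

*(ii) With probability $1-d^{-\omega(1)}$ over $X$, for all $z$ and all $\|\delta\|\le\epsilon$,*
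$$\hat f(z,X+\delta)\in\{f_0(z)\}\cup\{v_i:i\notin I,\ z_i=z\}.$$

*Proof.* Let $r=(\epsilon^2\log d)^{1/4}$, so that $\sqrt{\log d}\ll r\ll\epsilon$. Put $\alpha'=\alpha+6r/\sqrt d$. For a unit vector $c$, define
$$B(c)=\{x:|\|x\|-\sqrt d|\le r,\ \langle x,c\rangle\ge\|x\|\sin\alpha'\}.$$
Use the seed to draw $N=\lceil2dn/\cos^{d-1}\alpha'\rceil$ independent uniform directions. By (3), $\log N=(1+o(1))\kappa$.

W.h.p., all training inputs have norm within $r$ of $\sqrt d$. By (F1), except with probability $ne^{-n}$, each $x_i$ then lies in $B(c_i)$ for one of the drawn directions $c_i$.

Let the *key* of $x$ be its first coordinate, rounded down to a multiple of $n^{-3}$. W.h.p., the training keys are distinct and bounded by $n$ in absolute value. If any of these events fails, output $f_0$. Otherwise, set $\hat f(z,x)=v_i$ when all of the following hold:

- $z=z_i$;
- $x$ has the same key as $x_i$;
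- either $i\notin I$ or $x\in B(c_i)$.

Elsewhere, set $\hat f(z,x)=f_0(z)$. This gives (i). Describing $\hat f$ takes $O(n\log d)+|I|\log N\le(\beta+o(1))n\kappa$ nats.

With probability $1-d^{-\omega(1)}$, a test input satisfies $|\|X\|-\sqrt d|\le r$ and $\max_i|\langle X,c_i\rangle|\le r$. Its angle to any point of any $B(c_i)$ is then at least $\alpha'-2r/\sqrt d=\alpha+4r/\sqrt d$. Its distance to that point is at least
$$2\sqrt d\sin\big(\alpha/2+2r/\sqrt d\big)-2r\ge\epsilon+2\sqrt2\,r-2r>\epsilon .$$
This proves (ii). ∎

## D Proofs of Theorems 1 and 3

Proposition 2 holds for every fixed $\xi$, so it also holds along some sequence $\xi\to0$. We use it in this form.

### D.1 Proof of Theorem 1

**Lower bound.** Fix $D,\zeta>0$. Partition $\mathbb R$ into $(-\infty,-D)$, $(D,\infty)$ and finitely many intervals of length at most $\zeta$. Apply Proposition 2 to the predictor that reports the interval containing $\hat f(x)$.

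If the menu contains an unbounded interval, then (i) gives
$$\mathbf R_\epsilon(\hat f)\ge\mathbb E(D-|G|)_+^2-o(1).$$

Otherwise, let $[m-a,m+a]\subseteq[-D,D]$ be the closed convex hull of the intervals on the menu. By (i), on all but an $o(1)$ fraction of test inputs, the attacker can bring the output within $\zeta$ of either endpoint. Since $|G-m|$ stochastically dominates $|G|$,
$$\mathbf R_\epsilon(\hat f)\ge\mathbb E(|G-m|+a-\zeta)_+^2-o(1)\ge\mathbb E(|G|+a-\zeta)_+^2-o(1).$$
By (ii), the Glivenko–Cantelli theorem and the same domination, uniformly in $t\ge0$,
$$\frac1n\#\{i:|\hat f(x_i)-y_i|>t\}\ge\big(\mathbb P(|G|>a+t)-\beta\big)_+-o_P(1).$$
Integrate this inequality against $2t\,dt$ over an arbitrarily long bounded interval. We have
$$T_\beta(a)=\int_0^\infty2t\,\big(\mathbb P(|G|>a+t)-\beta\big)_+\,dt,$$
and the tail of this integral is small uniformly in $a\ge0$. Hence $\hat{\mathcal L}(\hat f)\ge T_\beta(a)-o_P(1)$.

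If $0\le a_0<a^\star$, then $T_\beta(a_0)>\tau$. As $T_\beta$ is non-increasing, the event $a<a_0$ has vanishing probability. If $a^\star=0$, take $a_0=0$. Combining the two cases for the menu, w.h.p.,
$$\mathbf R_\epsilon(\hat f)\ge\min\big\{\mathbb E(D-|G|)_+^2,\ \mathbb E(|G|+a_0-\zeta)_+^2\big\}-o(1).$$
Let $D\to\infty$, $\zeta\to0$ and $a_0\to a^\star$. Since $\mathbb E(|G|+a^\star)^2=\mathcal R(\tau,\beta)$, part (a) follows.

**Upper bound.** Apply Lemma C.1 with $f_0=0$ and $I=\{i:|y_i|>t_\beta\}$. W.h.p., $|I|\le\beta n+n^{2/3}$ and $\max_i|y_i|\le d$. If either fails, output $0$.

Let $v_i=y_i$ for $i\in I$, and otherwise let $v_i$ be $y_i$ clipped to $[-a^\star,a^\star]$. Round all targets towards zero to multiples of $1/d$. The training loss converges to $T_\beta(a^\star)$, which is at most $\tau$ by continuity.

On the event in Lemma C.1(ii), the robust loss is at most $(|Y|+a^\star)^2$. The complementary event has probability $d^{-\omega(1)}$, and the loss there is at most $(|Y|+d)^2$. Hence $\mathbf R_\epsilon(\hat f)\le\mathcal R(\tau,\beta)+o(1)$ w.h.p. Part (a) gives the matching lower bound. ∎

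### D.2 Proof of Theorem 3

**Lower bound.** Apply Proposition 2 with $\mathcal C=\mathcal Y$. Set $h(z)=c$ if $M(z)=\{c\}$, and $h(z)=\bot$ otherwise. A menu with two or more labels always contains a wrong one, so (i) gives
$$\mathbf R_\epsilon(\hat f)\ge1-\operatorname{acc}(h)-o(1).$$
If $h(z_i)\notin\{y_i,\bot\}$, then sample $i$ is misclassified or its prediction is off the menu. There are finitely many rules, so (ii) and the law of large numbers give $\operatorname{err}(h)\le\tau+\beta+o_P(1)$.

Because $\operatorname{err}$ takes only finitely many values, in fact $\operatorname{err}(h)\le\tau+\beta$ w.h.p. Thus $\operatorname{acc}(h)\le A(\tau+\beta)$.

**Upper bound.** Let $h$ attain $A(\tau+\beta)$, and let $f_0$ agree with $h$ wherever $h$ does not abstain. W.h.p., at most $(\tau+\beta)n+n^{2/3}$ samples satisfy $h(z_i)\notin\{y_i,\bot\}$.

Put $\lceil\beta n+n^{2/3}\rceil$ of these samples into $I$, or all of them if there are fewer. Give the remaining ones the target $h(z_i)$, and give every other sample the target $y_i$.

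By Lemma C.1, the training error is at most $\tau$ w.h.p. Wherever $h(z)\ne\bot$, the prediction equals $h(z)$ on the entire $\epsilon$-ball around all but an $o(1)$ fraction of test inputs. Hence $\mathbf R_\epsilon(\hat f)\le1-A(\tau+\beta)+o(1)$ w.h.p. ∎

## E Proof of Theorem 4

**Step 1: The standard risk.** If a class realizes at most $\Gamma$ error patterns on any $2n$ samples, then for $t\ge8/n$ the probability that some interpolator has risk above $t$ is at most $2\Gamma\,2^{-nt/2}$ [2]. By (F3), we can take $\Gamma=(Cn/d)^{dk}$. This proves the bound on $\Delta:=\mathbf R_0(f_V)$.

**Step 2: The angle to the ground truth.** Let $\iota(v)$ be the probability in the definition of non-degeneracy. It is continuous in $v$ by dominated convergence, so $\iota_0=\min_v\iota(v)>0$.

Obtain $X'$ from $X$ by resampling the component orthogonal to $U$. Both inputs have the same label, so
$$\mathbb P\big(g(Z,V^\top X)\ne g(Z,V^\top X')\big)\le2\Delta .$$
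The cross-covariance of $V^\top X$ and $V^\top X'$ is $V^\top UU^\top V$. Write its eigenvalues as $\cos\varphi_j$, where $\pi/2\ge\varphi_1\ge\dots\ge\varphi_k\ge0$, and work in its eigenbasis. We claim that $\varphi_1\le4\pi\Delta/\iota_0$.

Assume $\varphi_1>0$. For integers $i\ge0$, let $S_i$ have coordinates $G_j\cos(i\varphi_j)+G_j'\sin(i\varphi_j)$, where all $G_j,G_j'$ are independent standard Gaussians. Each pair $(S_i,S_{i+1})$ has the law of $(V^\top X,V^\top X')$. For $m=\lfloor\pi/(2\varphi_1)\rfloor$, a union bound gives
$$\mathbb P\big(g(Z,S_0)\ne g(Z,S_m)\big)\le2m\Delta\le\pi\Delta/\varphi_1 .$$
Let $\hat g_{z,c}(l)$ be the Hermite coefficients of $\mathbb 1\{g(z,\cdot)=c\}$. By (F4), the same probability equals
$$\mathbb E_Z\sum_{c,l}\hat g_{Z,c}(l)^2\Big(1-\prod_j\cos^{l_j}(m\varphi_j)\Big).$$
All the cosines are non-negative, and $m\varphi_1\in[\pi/4,\pi/2]$. The bracket is therefore at least $1/4$ whenever $l_1\ge1$. The total weight of these terms is $\iota(v_1)\ge\iota_0$, where $v_1$ is the first eigenvector. This proves the claim.

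**Step 3: The robust risk.** We have $\|V^\top(I-UU^\top)\|^2=1-\cos\varphi_1\le\varphi_1^2$. A consistent perturbation thus moves $V^\top X$ by at most $\epsilon\varphi_1$. It can change the prediction only if $V^\top X$ lies within this distance of one of the $J$ hyperplanes defining $g$. Hence
$$\mathbf R_\epsilon(f_V)\le\Delta+J\epsilon\varphi_1\le C\epsilon\Delta .$$

**Step 4: The budget.** Take an $n^{-2}$-net, in operator norm, of the matrices with orthonormal columns. It can be chosen with at most $(3n^2)^{dk}$ elements.

Two halfspaces with the same threshold and unit normals at angle $\varphi$ differ on a set of Gaussian measure at most $\varphi/\pi$. The net point closest to $U$ therefore has standard risk $O(n^{-2})$ and interpolates w.h.p. Searching the net has budget $0$, because $d\log n\le n\log d=o(n\kappa)$. ∎

## F Networks and adversarial logistic regression

**Proof of Corollary 5.** Round $w$ to a grid of mesh $1/(nW^2)$ in $[-W,W]^p$. Let $\tilde f$ equal the rounded predictor on the ball of radius $4\sqrt d$, and zero outside it. This defines an algorithm with budget $0$. On the ball, which w.h.p. contains all training inputs, $|\tilde f-f_w|\le1/(nW)$.

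For (a), we have $\hat{\mathcal L}(\tilde f)\to0$, so $\mathbf R_\epsilon(\tilde f)\to\infty$ by Theorem 1. Since $\epsilon<2\sqrt d$,
$$\mathbf R_\epsilon(\tilde f)^{1/2}\le\mathbf R_\epsilon(f_w)^{1/2}+1/n+\big(\mathbb E\,Y^2\mathbb 1\{\|X\|>2\sqrt d\}\big)^{1/2}.$$
The last two terms vanish, which proves (a).

For (b), apply Proposition 2 to the predictor that outputs $\operatorname{sgn}\tilde f$ where $|\tilde f|\ge1/(2W)$, and $0$ elsewhere. It fits all training labels w.h.p. Both labels occur with positive probability for each $z$, so (ii) forces every menu to contain $+1$ and $-1$. Wherever this predictor is non-zero, it agrees with $\operatorname{sgn}f_w$. Property (i) now gives the claim. ∎

**A matching network.** Consider model (2) with $n=o(\epsilon d)$ and $\log d\ll\epsilon^2\le d/9$. Let $\bar x$ denote the first $\lceil9\epsilon^2\rceil$ coordinates of $x$, and set
$$f(z,x)=z+4\sum_{i=1}^ny_i\Big(\frac{\langle\bar x_i,\bar x\rangle}{\|\bar x_i\|^2}-\frac12\Big)_+ .$$
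W.h.p., $\|\bar x_i\|=(3+o(1))\epsilon$ and $|\langle\bar x_i,\bar x_j\rangle|/\|\bar x_i\|=o(\epsilon)$, uniformly over $i\ne j$. Hence $f(z_i,x_i)=z_i+2y_i$, which has margin at least one.

For all but an $o(1)$ fraction of test inputs, every ratio in the sum is at most $1/3+o(1)$ on the entire $\epsilon$-ball. There $f=z$, so the robust risk is at most $\eta+o(1)$.

**Ridge-regularized adversarial training.** In model (2), fix $\lambda>0$ and minimize the strictly convex objective
$$\frac1n\sum_{i=1}^n\log\big(1+e^{-y_i(az_i+\langle\theta,x_i\rangle)+\epsilon\|\theta\|}\big)+\lambda(a^2+\|\theta\|^2).$$
Let $\hat a$ be the minimizer subject to $\theta=0$. It is bounded by a constant, and it is positive w.h.p. because most labels equal $z_i$. The weights $\pi_i=(1+e^{\hat ay_iz_i})^{-1}$ therefore lie in $[c,1]$ for a constant $c>0$.

By the subgradient condition, $(\hat a,0)$ is the global minimizer if
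$$\Big\|\sum_i\pi_iy_ix_i\Big\|\le\epsilon\sum_i\pi_i .$$
The Gaussian data matrix has operator norm $O(\sqrt n+\sqrt d)$ w.h.p., so the left-hand side is $O(n+\sqrt{nd})$. The condition thus holds w.h.p. when $n\epsilon^2/d\to\infty$. The estimator then predicts $z$, and its robust risk is $\eta$.
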